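# THE ORACLE COMPLEXITY OF MONOTONE METHODS IN SMOOTH CONVEX STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

How many observations are needed to minimize an expectation if the objective may rise at most $m$ times along the points at which it is observed? We answer this question for convex objectives with Lipschitz gradient. Each observation uses fresh randomness and gives unbiased estimates of the value and the gradient, with bounded variances. For success probability $2/3$, the dimension-free minimax number of observations is determined up to one logarithmic factor, simultaneously in the accuracy $\varepsilon$, the budget $m$ and both noise levels.

When the other parameters are fixed and both noise levels are positive, a method that never goes uphill needs order $\varepsilon^{-3}$ observations. The usual rate $\varepsilon^{-2}$ requires order $\varepsilon^{-1/2}$ ascents. Observed values begin to help a monotone method when their standard deviation falls below order $\varepsilon$, and they restore the exponent 2 at order $\varepsilon^{3/2}$. The lower bound covers randomized methods. It uses high dimension and Gaussian noise whose covariance depends on the point.

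## THE ORACLE COMPLEXITY OF MONOTONE METHODS IN SMOOTH CONVEX STOCHASTIC OPTIMIZATION

We study the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\mathbb E f(x,\omega). \tag{*}$$

The function $F$ is convex, its gradient $g$ is $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x^*\|\le R$. A *call* at $x$ draws a new independent $\omega$ and returns $f(x,\omega)$ and a vector $\xi(x,\omega)$, where

$$\operatorname{Var}f(x,\omega)\le\tau^2,\qquad \mathbb E\xi(x,\omega)=g(x),\qquad \mathbb E\|\xi(x,\omega)-g(x)\|^2\le\sigma^2 .$$

No regularity in $x$ is required of $f$ or $\xi$, and $\xi$ need not be the gradient of $f$.

Chepurnoj [1] sought a method for (\*), without assuming smoothness, whose objective values decrease. His method averages stochastic subgradients in an internal loop and accepts a point after comparing increasingly accurate estimates of $F$. His monotonicity statement concerns the accepted points from some random time on. The internal trial points are unrestricted, and no rate is given. When an observation means operating the system at $x$, the trial points matter too. We therefore ask what it costs to control all of them, and how accurate the observed values must be to reduce that cost.

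A method knows $L,R,\sigma,\tau,\varepsilon$ and calls at adaptively chosen, possibly random points $X_1,\dots,X_N$. An *ascent* is an index $t$ with $F(X_{t+1})>F(X_t)$. A run *succeeds* if it has at most $m$ ascents and $F(X_N)-F(x^*)\le\varepsilon$. A method that finishes early repeats its last point. Let $N_m$ be the least $N$ such that, in every dimension, some method succeeds on every instance with probability at least $2/3$. Put

$$K=\frac{LR^2}{\varepsilon},\qquad B=\frac{\sigma^2R^2}{\varepsilon^2},\qquad W=\frac{\tau^2}{\varepsilon^2},\qquad M=\min\{m+1,\lfloor\sqrt K\rfloor\}.$$

Theorems 2 and 3 show that, for $K\ge11$, all $\sigma,\tau\ge0$ and all $m\ge0$,

$$c\,\mathcal N\le N_m\le C\,\mathcal N\ln K,\qquad \mathcal N=B+\frac KM\left(1+\min\left\{\frac BM,\ \frac{K^2W}{M^2}\right\}\right), \tag{1}$$

with absolute constants $c,C>0$. For monotone methods ($m=0$) there are three regimes.

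| Noise in the values | Order of $\mathcal N$ |
|---|---|
| $\tau\ge\sigma R/K$ | $K+L\sigma^2R^4/\varepsilon^3$ |
| $\sigma R/K^{3/2}\le\tau\le\sigma R/K$ | $K+L^3R^6\tau^2/\varepsilon^5$ |
| $\tau\le\sigma R/K^{3/2}$ | $K+\sigma^2R^2/\varepsilon^2$ |

For fixed positive $L,R,\sigma,\tau$ and small $\varepsilon$, the quantity $\mathcal N$ has order $\varepsilon^{-3}/M^2$. Hence a method with $O(\varepsilon^{-2})$ calls must be allowed $\Omega(\varepsilon^{-1/2})$ ascents. Our subject is the dependence on the two noises; the term $K/M$ comes out of the same proofs.

Without a restriction on ascents, the classical complexity is $B+\sqrt K$ [2, 3]. Adaptive sampling [4] and stochastic line search [5], surveyed in [6], make estimates accurate enough to obtain descent with good probability. The upper bound $K+KB$ for $m=0$ is essentially that of gradient descent with such samples. Descent and null steps of the deterministic bundle method are counted separately in [7]. Monotone learning [8, 9] restricts the outputs of a learner, but not the points it examines. I know of no earlier lower bound for the noise terms caused by limiting ascents in this model, and of no method attaining them in all regimes.

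The method is based on the following idea. Finding a descent direction and checking that it is still a descent direction are different statistical tasks. The current point $x$ moves in short steps towards a target $z$, and only the slope along $z-x$ is monitored, from values or from gradients, whichever is cheaper. When this slope becomes weak, a stochastic gradient step is applied to $z$. That step restores the slope, so the new direction is safe before it has been tried. All changes of direction together cost about $B$ calls, apart from a term proportional to the number of moves. The permitted ascents are spent on extrapolations between monotone runs.

Several ingredients are borrowed. Moving towards an auxiliary gradient sequence comes from [10, 11], and controlling the slope towards it from [12]. The external iteration uses the acceleration of [13], balls as in [14], and the damping of [15]. The lower bound uses maxima of affine functions [2], local smoothing [16] and random hidden directions [17].

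We use the following notation and conventions.

- $\Delta(x)=F(x)-F(x^*)$.
- $c$, $C$ and the constants in $O(\cdot)$ are absolute, and $c_*=10^{-3}$.
- $\delta\in(0,1/2)$ is a confidence parameter, and $\ell=\lceil8\ln(1/\delta)\rceil$.
- An *estimate with accuracy $r$* of $F(x)$ or $g(x)$ is the median-of-means estimate [2]. Form $\ell$ means of $1+\lfloor36v^2/r^2\rfloor$ calls each, where $v=\tau$ or $v=\sigma$. Return a mean that has more than half of the means within distance $2r/3$, or any mean if there is none. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\delta$ more than half of the means are within $r/3$ of the truth. The error is then at most $r$.
- In a *corrected run*, every estimate that misses its accuracy is replaced by the exact quantity. This is only a device for the analysis.

## DESCRIPTION OF ALGORITHM 1

This is the internal, monotone procedure. Its input is a point $y$, a radius $\rho>0$ and a number $\lambda\ge1/L$. For the levels $j=0,1,\dots$ define

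$$\theta_j=\frac{2^jc_*^2\rho^2}{\lambda},\qquad a_j=2^{-3j/2}\lambda,\qquad s_j=\sqrt{\theta_j/a_j},\qquad t_j=\frac{\theta_j}{32L\rho^2}.$$

Let $J$ be the level with $L\rho^2\le\theta_J<2L\rho^2$. Then $t_j\le1/16$ for $j\le J$. The output is a point $x^+$, a number $\alpha\in(0,1]$ and a vector $\hat S$.

**Step 0.** Compute an estimate $\tilde g$ of $g(y)$ with accuracy $L\rho$.

- If $\|\tilde g\|\ge3L\rho$, take the mean $\xi'$ of $1+\lfloor\sigma^2/(c_*L\rho)^2\rfloor$ new stochastic gradients at $y$. Make one call at $x^+=y-\tilde g/L$, and return $x^+$, $\alpha=1/(L\lambda)$ and $\hat S=\xi'/L$.
- Otherwise put $x=z=y$, $j=J$, $a=0$.

**Step 1.** Start with the least $r\in\{s_j,2s_j,4s_j,\dots\}$ such that $r\ge\min\{\sigma,L\rho\}$. Compute an estimate $\tilde g$ of $g(x)$ with accuracy $r/16$. If $\|\tilde g\|\ge r$, put $\Gamma=\|\tilde g\|$ and go to Step 2. Otherwise halve $r$ and repeat, down to $r=s_j$.

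If all these tests fail and $j>0$, go to Step 4. If they all fail and $j=0$, keep the last $\tilde g$, put $\Gamma=s_0$ and go to Step 2.

**Step 2 (update).** Put $\eta=\theta_j/\Gamma^2$ and $b=1+\lfloor256\sigma^2/\Gamma^2\rfloor$. Draw means $\xi^1,\xi^2,\dots$, each of $b$ new stochastic gradients at $x$, until the first $\nu\ge1$ with

$$\sum_{i\le\nu}\|\xi^i-\tilde g\|\le\nu\Gamma/4 .$$

Draw one more such mean $\xi'$ and store it with the weight $w=\eta\nu$. Replace $z$ by $z-\eta\sum_{i\le\nu}\xi^i$ and $a$ by $a+\eta$. If $\|z-y\|\ge\rho$, go to Step 5. Otherwise go to Step 4 if $a\ge a_j$, and to Step 3 if $a<a_j$.

**Step 3 (move).** Put $x'=x+t_j(z-x)$. Compute $\hat q$ by whichever of the following rules needs fewer calls.

- Estimate $F(x)$ and then $F(x')$, each with accuracy $t_j\theta_j/16$, and put $\hat q=(\hat F(x')-\hat F(x))/t_j$.
- Estimate $g(x')$ with accuracy $\theta_j/(8\rho)$, and let $\hat q$ be the inner product of the estimate with $z-x$.

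Replace $x$ by $x'$. If $\hat q\le-\theta_j$, repeat Step 3. Otherwise go to Step 1.

**Step 4.** If $j=0$, go to Step 5. Otherwise decrease $j$ by one and put $a=0$. Go to Step 3 if at least one update has been made, and to Step 1 if not.

**Step 5.** Let $(w_l,\xi'_l)$ be the stored pairs and $\bar w=\sum_lw_l$. Return

$$x^+=x,\qquad\alpha=\min\{1,\bar w/\lambda\},\qquad\hat S=\frac{\alpha\lambda}{\bar w}\sum_lw_l\xi_l' .$$

## THEOREM 1

*Let $F$ and the calls satisfy the assumptions following (\*), and let $L\lambda\ge1$. A corrected run of Algorithm 1 terminates almost surely, has no ascent, and makes its last call at $x^+$. There are a random vector $S$ and a random variable $\mathcal E\ge0$ such that, for all $u\in\mathbb R^n$,*

$$\alpha\lambda\,(F(x^+)-F(u))\le\langle S,y-u\rangle-\tfrac18\|S\|^2-\tfrac14\rho^2\,\mathbf 1\{\alpha<1\}+\mathcal E, \tag{2}$$

*and*

$$\mathbb E\mathcal E\le c_*\rho^2,\qquad\mathbb E[\hat S\mid S]=S,\qquad\mathbb E\|\hat S-S\|^2\le c_*^2\rho^2. \tag{3}$$

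*The expected number of estimates is $O((L\lambda)^2)$. The expected number of calls is at most*

$$C\ell\left[\frac{\sigma^2\lambda^2}{\rho^2}+L\lambda\left(1+\min\left\{\frac{\sigma^2\lambda^2}{\rho^2},\frac{\tau^2L^2\lambda^4}{\rho^4}\right\}\right)\right]. \tag{4}$$

**PROOF.** Suppose first that the run ends at Step 0. Then $\|g(y)\|\ge2L\rho$, and smoothness gives

$$F(x^+)\le F(y)-\frac{\|g(y)\|^2-\|g(y)-\tilde g\|^2}{2L}\le F(y)-\frac{3\|g(y)\|^2}{8L}.$$

Take $S=g(y)/L$ and $\mathcal E=0$. Convexity and $\|S\|\ge2\rho$ give (2), and the other assertions are immediate.

From now on we condition on the opposite outcome of Step 0. Then $\|g\|\le5L\rho$ on the ball of radius $\rho$ about $y$. The target $z$ is in this ball whenever a move is made, so $x$ never leaves it. Write $D=\langle g(x),z-x\rangle$.

**STATEMENT 1.** *On entry to Step 3, $D\le-\theta_j/2$. On entry to Step 1, either no update has been made and $D=0$, or $-\frac54\theta_j\le D\le-\frac14\theta_j$. Every move lowers $F$ by at least $\frac38t_j\theta_j$.*

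We argue by induction along the run. Consider an update with $\Gamma=\|\tilde g\|$. The mean $\bar\xi$ of $\xi^1,\dots,\xi^\nu$ is within $\Gamma/4$ of $\tilde g$, and $g(x)$ is within $\Gamma/16$ of $\tilde g$. Therefore

$$\langle g(x),\bar\xi\rangle\ge\left(1-\tfrac14-\tfrac1{16}-\tfrac1{64}\right)\Gamma^2\ge\Gamma^2/2 .$$

The update lowers $D$ by at least $\eta\Gamma^2/2=\theta_j/2$, so afterwards $D\le-\theta_j/2$. The exceptional update, made after all tests fail at level 0, has $\eta=a_0$ and ends the run. A passage through Step 4 to Step 3 is also safe, because $\theta_j/4=\theta_{j-1}/2$.

For a move, put $\varphi(t)=F(x+t(z-x))$. Since $\|z-x\|\le2\rho$,

$$D\le\varphi'(t)\le D+\theta_j/8\le-\tfrac38\theta_j\qquad(0\le t\le t_j).$$

This proves the claimed decrease. It also shows that both rules in Step 3 give $|\hat q-\varphi'(t_j)|\le\theta_j/4$. The new value of $D$ is $(1-t_j)\varphi'(t_j)\le-\theta_j/4$. If $\hat q\le-\theta_j$, this value is at most $-\frac{15}{16}\cdot\frac34\theta_j\le-\theta_j/2$. Otherwise it is at least $-\frac54\theta_j$. This proves Statement 1.

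In particular, the run has no ascent and makes finitely many moves.

**STATEMENT 2.** *Conditionally on the past at the start of an update, $\mathbb E\nu\le2$ and $\mathbb E\nu^2\le9$. The vector $\zeta=\eta\sum_{i\le\nu}(\xi^i-g(x))$ has mean zero, and $\mathbb E\|\zeta\|^2\le\eta^2\Gamma^2/128$.*

The variables $Y_i=\|\xi^i-\tilde g\|/\Gamma$ are independent and identically distributed, with $\mathbb EY_i^2\le1/128$. The walk $H_q=\sum_{i\le q}(\frac14-Y_i)$ therefore has drift $\mu\ge1/8$, and $\nu$ is the first positive time at which it is nonnegative.

Since $H_{\min(\nu,q)}\le1/4$ for all $q$, Wald's identity gives $\mathbb E\nu\le2$. Wald's second identity gives $\mathbb E(H_\nu-\mu\nu)^2\le1/64$. As $0\le H_\nu\le1/4$, we obtain $\mu(\mathbb E\nu^2)^{1/2}\le3/8$, so $\mathbb E\nu^2\le9$. The same two identities, applied to $\xi^i-g(x)$, give the claims about $\zeta$. This proves Statement 2, and termination follows.

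Number the updates by $l=1,2,\dots$. Let $x_l$ be the point at which update $l$ is made, and let $d_l$ be the value of $y-z$ after it, with $d_0=0$. Put $S_q=\sum_{l\le q}w_lg(x_l)$, so that $d_q=S_q+\sum_{l\le q}\zeta_l$. Define

$$\mathcal E=\max_q\Big|\sum_{l\le q}\langle\zeta_l,d_{l-1}\rangle\Big|+\max_q\Big\|\sum_{l\le q}\zeta_l\Big\|^2+3\sum_l\nu_l^2\eta_l^2\Gamma_l^2 .$$

**STATEMENT 3.** *We have $\mathbb E\mathcal E\le c_*\rho^2$. For every update $q$ and every $u$,*

$$\sum_{l\le q}w_l(F(x_l)-F(u))\le\langle S_q,y-u\rangle-\tfrac18\|S_q\|^2-\tfrac14\|d_q\|^2+\mathcal E. \tag{5}$$

At level $j$ each $\eta$ is at most $a_j$, so their sum is at most $2a_j$. Since $\eta^2\Gamma^2=\eta\theta_j$,

$$\sum_l\eta_l^2\Gamma_l^2\le2\sum_{j\ge0}a_j\theta_j\le7c_*^2\rho^2. \tag{6}$$

Statement 2 now gives $\mathbb E\sum_l\|\zeta_l\|^2\le c_*^2\rho^2/16$. We also have $\|d_{l-1}\|\le\rho$. By Doob's inequality and Statement 2, the three terms of $\mathcal E$ have expectations at most $c_*\rho^2/2$, $c_*^2\rho^2/4$ and $189c_*^2\rho^2$. Their sum is below $c_*\rho^2$.

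Let $D_l$ be the value of $D$ just before update $l$. Convexity gives

$$F(x_l)-F(u)\le\langle g(x_l),y-u\rangle-\langle g(x_l),d_{l-1}\rangle-D_l .$$

Multiply by $w_l$. By Statement 1, $-w_lD_l\le\frac54\nu_l\eta_l^2\Gamma_l^2$. Moreover,

$$-w_l\langle g(x_l),d_{l-1}\rangle=\tfrac12\|d_{l-1}\|^2-\tfrac12\|d_l\|^2+\tfrac12\|d_l-d_{l-1}\|^2+\langle\zeta_l,d_{l-1}\rangle,$$

where $\|d_l-d_{l-1}\|\le\frac54\nu_l\eta_l\Gamma_l$. Sum over $l\le q$ and use $\|S_q\|^2\le2\|d_q\|^2+2\|\sum_{l\le q}\zeta_l\|^2$. This proves Statement 3.

Now let $q$ be the last update, and put $S=(\alpha\lambda/\bar w)S_q$. If level 0 was completed, then $\bar w\ge a_0=\lambda$. Thus $\alpha<1$ implies both $\|d_q\|\ge\rho$ and $\alpha\lambda=\bar w$. Multiplying (5) by $\alpha\lambda/\bar w\le1$ and using $F(x_l)\ge F(x^+)$ gives (2).

The stored means $\xi_l'$ do not influence the run. Conditionally on everything else, they are independent, have means $g(x_l)$, and have variances at most $\Gamma_l^2/256$. Together with (6) and $\mathbb E\nu^2\le9$, this proves (3).

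**STATEMENT 4.** *The expected number of moves is $O(L\lambda)$.*

Since $F(y)-F(x^+)\le5L\rho^2$, Statement 1 allows only $O(1)$ moves at level $J$. If a level $j<J$ starts at $x$, we claim that

$$F(x)-F(x^+)\le(2\rho^2+\mathcal E)/a_{j+1}.$$

If the preceding level ended with $a\ge a_{j+1}$, apply (5) at that moment with $u=x^+$. The claim follows from monotonicity and $\rho\|S_q\|-\frac18\|S_q\|^2\le2\rho^2$. Otherwise $\|g(x)\|\le2s_{j+1}\le2c_*\rho/a_{j+1}$, and the claim follows from convexity.

Dividing by $\frac38t_j\theta_j$ bounds the number of moves at level $j$ by $C2^{-j/2}L\lambda(1+\mathcal E/\rho^2)$. Summation over $j$ proves Statement 4.

It remains to count calls. Each move costs at most $C\ell$ times the factor $1+\min\{\cdot,\cdot\}$ in (4). Step 1 is entered at most once per move and once per level. Both $J+1$ and the number of tests within one Step 1 are $O(L\lambda)$. This gives the bound on the number of estimates.

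A Step 1 that ends at scale $r$ costs $O(\ell(1+\sigma^2/r^2))$ calls, because all scales after the first are below $\sigma$ and their costs grow geometrically. If its last test succeeds, then $r\ge\sigma$ or $\Gamma\le6r$. Indeed, when $r<\sigma$, either $r\ge L\rho$ or the test at $2r$ has failed. Thus a successful Step 1 and its update cost $O(\ell(1+\sigma^2/\Gamma^2))$ calls in conditional expectation.

At level $j$ we have $\sum\Gamma^{-2}=\sum\eta/\theta_j\le2/s_j^2$. There is also at most one unsuccessful Step 1, which costs $O(\ell(1+\sigma^2/s_j^2))$ including a possible exceptional update. Finally, $\sum_js_j^{-2}=O(\lambda^2/\rho^2)$. This gives (4). ∎

We now join at most $M$ monotone runs by extrapolation.

## DESCRIPTION OF ALGORITHM 2

Put $\lambda=400R^2/(\varepsilon M^2)$, so that $L\lambda=400K/M^2\ge1$. Start with $\bar x=\bar z=0$ and $P=0$.

**Step 1.** Let $p>0$ solve $4p^2=P+p$, and put

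$$y=\frac{P\bar x+p\bar z}{P+p},\qquad\rho=\frac{5R}{p\sqrt M}.$$

**Step 2.** Run Algorithm 1 with input $(y,\rho,\lambda)$ to obtain $(x^+,\alpha,\hat S)$. Call the iteration *full* if $\alpha=1$ and *short* otherwise.

**Step 3.** Make the replacements

$$\bar x\leftarrow\frac{(1-\alpha)P\bar x+\alpha(P+p)x^+}{P+\alpha p},\qquad\bar z\leftarrow\bar z-p\hat S,\qquad P\leftarrow P+\alpha p .$$

**Step 4.** Stop if there have been $\lceil M/2\rceil$ full iterations, or $M$ iterations in all. Otherwise go to Step 1.

## THEOREM 2

*Let $F$ and the calls satisfy the assumptions following (\*), and let $K\ge11$. For suitable absolute constants $c,C$, run Algorithm 2 with $\delta=c/K^2$ and interrupt it after $C\mathcal N\ln K$ calls. In every dimension it succeeds with probability at least $0.7$. Hence $N_m\le C\mathcal N\ln K$.*

**PROOF.** Consider the corrected run. By Theorem 1, an ascent can occur only between two runs of Algorithm 1, so there are at most $M-1\le m$ ascents.

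Put $\Phi=\lambda P\Delta(\bar x)+\frac12\|\bar z-x^*\|^2$. By convexity, one iteration raises the first term of $\Phi$ by at most

$$\alpha\lambda\big[(P+p)\Delta(x^+)-P\Delta(\bar x)\big].$$

Apply (2) with $u=(P\bar x+px^*)/(P+p)$ and multiply by $P+p=4p^2$. This bounds the last expression by

$$p\langle S,\bar z-x^*\rangle-\frac{p^2}2\|S\|^2-\frac{25R^2}M\mathbf 1\{\alpha<1\}+4p^2\mathcal E .$$

By (3), the conditional expected increase of the second term of $\Phi$ is at most

$$\mathbb E\Big[-p\langle S,\bar z-x^*\rangle+\frac{p^2}2\|S\|^2\Big]+\frac{p^2c_*^2\rho^2}2 .$$

Add these bounds and sum over the iterations. If $I$ is the number of short iterations, then at termination

$$\mathbb E\Big[\Phi+\frac{25R^2}MI\Big]\le\frac{R^2}2+25R^2\Big(4c_*+\frac{c_*^2}2\Big)\le0.61R^2 .$$

With probability at least $0.9$, the quantity in brackets is at most $6.1R^2$. Then $I<M/4$, so the run stops at its $\lceil M/2\rceil$-th full iteration. In particular, $\bar x=x^+$ is the last point called.

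In every iteration,

$$\sqrt{P+p}-\sqrt P=\frac p{2p+\sqrt P}\in\Big[\frac14,\frac12\Big].$$

The lower estimate gives $P\ge M^2/64$ at the end. Therefore $\Delta(\bar x)\le6.1R^2/(\lambda P)\le\varepsilon$ on the event above.

The upper estimate gives $P+p\le M^2/4$ in every iteration. Hence $\rho^2\ge400R^2/M^3$ and $\lambda/\rho^2\le M/\varepsilon$, so

$$\frac{\sigma^2\lambda^2}{\rho^2}\le\frac{400B}M,\qquad\frac{\tau^2L^2\lambda^4}{\rho^4}\le\frac{400^2K^2W}{M^2}.$$

By (4), the expected total number of calls is $O(\ell\mathcal N)$. For large $C$, the interruption therefore has probability at most $0.1$.

The expected number of estimates is $O(K^2)$, and each needs correction with conditional probability at most $\delta$. For small $c$, the actual and corrected runs coincide with probability at least $0.9$. The three failure probabilities add up to at most $0.3$. ∎

## THEOREM 3

*There is an absolute constant $c>0$ with the following property. Let $K\ge11$, $\sigma,\tau\ge0$, $m\ge0$ and $N<c\mathcal N$. Then in some dimension, depending on these parameters, every randomized method with $N$ calls has success probability below $2/3$ on some instance satisfying the assumptions following (\*). The noise of this instance is Gaussian at each point, possibly degenerate. Hence $N_m\ge c\mathcal N$.*

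**PROOF.** It is enough to bound the success probability on a random instance. We begin with the term $B$.

**STATEMENT 5.** *Even with exact values and unlimited ascents, $N_m\ge2B/121$.*

Assume $\sigma>0$. Put $\mu=11\varepsilon/R^2\le L$ and $F(x)=\frac\mu2\|x\|^2-\mu\langle x^*,x\rangle$, where $x^*$ is centered Gaussian with variance $R^2/(2n)$ in each coordinate. Let the gradient noise be isotropic Gaussian with variance $\sigma^2/n$ in each coordinate.

The gradient answers are equivalent to $N$ noisy copies of $x^*$, which we give to the method in advance. If $N\le2B/121$, the posterior of $x^*$ is then isotropic Gaussian with coordinate variance at least $R^2/(4n)$. Each exact value reveals one linear functional of $x^*$, so this variance survives on a subspace of dimension at least $n-N$. As $n\to\infty$, with probability tending to one we have both $\|x^*\|\le R$ and $\|X_N-x^*\|^2\ge R^2/5$. The latter gives $\Delta(X_N)>\varepsilon$. This proves Statement 5.

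For the other term we build a chain of slopes. Each slope is interrupted by a wall at a random position. A method must either advance slowly enough to detect the wall through the noise, or risk climbing it.

Rescaling $x$ and $F$ preserves $K,B,W$, so we may take

$$\varepsilon=M,\qquad R=10^5M^{3/2}.$$

Put $k=20M+1$ and $\gamma=402^2/L=402^2\cdot10^{10}M^2/K$. Assume for now that $\gamma\le1/100$. In this case $M=m+1$.

For a convex $402$-Lipschitz function $\phi$, let

$$\phi^\sharp(x)=\min_y\big\{\phi(y)+\tfrac L2\|y-x\|^2\big\}$$

be its Moreau envelope. It is convex and has the same minimum and minimizers as $\phi$. Its gradient is $L$-Lipschitz and has norm at most $402$, and $\phi-\gamma/2\le\phi^\sharp\le\phi$. We also need the following *locality* property.

> If $\chi$ is convex and $402$-Lipschitz and $\chi(x)\le\phi(x)-2\gamma$, then $\max(\phi,\chi)^\sharp$ and $\phi^\sharp$ have the same value and gradient at $x$.

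Indeed, the minimizing $y$ for $\phi$ is within $402/L$ of $x$. Hence $\chi(y)\le\phi(y)$, and the same $y$ is minimizing for $\max(\phi,\chi)$.

*The objective.* Split $\mathbb R^n$ into $2k$ orthogonal blocks of dimension $d$. Choose independent uniform unit vectors $u_1,v_1,\dots,u_k,v_k$, one in each block. Let

$$Q=\lceil45/\gamma\rceil,\qquad\mathcal G=\{1+4\gamma i:\ 1\le i\le Q\}.$$

Independently choose uniform signs $\varsigma_j\in\{-1,1\}$ and uniform offsets $\beta_j\in\mathcal G$. Define

$$U_j(x)=-j-\langle u_j,x\rangle,\qquad V_j^{\varsigma,\beta}(x)=-j-\beta+400\langle u_j,x\rangle+\varsigma\langle v_j,x\rangle,$$

$$\phi_0(x)=-2k+402(\|x\|-R)_+,\qquad\phi_j=\max\{\phi_{j-1},U_j,V_j^{\varsigma_j,\beta_j}\},\qquad F_j=\phi_j^\sharp .$$

The objective is $F=F_k$. Its minimum $-2k$ is attained at $2k\sum_j(u_j-401\varsigma_jv_j)$, whose norm is at most $804k^{3/2}\le R$.

*The noise.* Define the functions without the $j$-th wall and with a candidate $j$-th wall by

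$$F_j^0=\max\{\phi_{j-1},U_j\}^\sharp,\qquad F_j^{\varsigma,\beta}=\max\{\phi_{j-1},U_j,V_j^{\varsigma,\beta}\}^\sharp .$$

Put $\psi_j=\max\{F_j^0+j,-1\}$ and $h_j^\varsigma(x)=400\langle u_j,x\rangle+\varsigma\langle v_j,x\rangle-\psi_j(x)$, so that

$$V_j^{\varsigma,\beta}+j=\psi_j+h_j^\varsigma-\beta. \tag{7}$$

The *zone* of the pair $(\varsigma,\beta)$ is the set where $\beta-2\gamma\le h_j^\varsigma<\beta+2\gamma$. For a fixed sign, the zones are disjoint. In the zone of $(\varsigma,\beta)$, let $e_j^\varsigma(x)$ be the unit vector along $\nabla F_j^{\varsigma,\beta}(x)-\nabla F_j^0(x)$. Put $e_j^\varsigma(x)=0$ if this difference vanishes or if $x$ is in no zone of that sign. These vectors do not depend on the true pair $(\varsigma_j,\beta_j)$.

Let the oracle $\mathcal O_j$ return

$$F_j(x)+\tau Z_0,\qquad\nabla F_j(x)+\frac\sigma{\sqrt2}\big(Z_+e_i^+(x)+Z_-e_i^-(x)\big).$$

Here $Z_0,Z_+,Z_-$ are new independent standard normal variables, and $i$ is the largest index in $\{1,\dots,j\}$ with $F_j(x)\le-i+\frac12$. If there is no such index, the gradient is returned without noise. The actual oracle is $\mathcal O_k$. It is unbiased and satisfies both variance bounds.

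We compare the actual run with an *auxiliary run* that uses the same random variables and keeps a counter $j$, initially 0. At a call at $x$, the counter is increased by one if $j<k$ and $F_j(x)\le-j-\frac12$. The call is then answered by $\mathcal O_j$, with the new value of $j$.

Put $R'=402R+2k+1$. Let $\Omega$ be the event that every call $x$ of the auxiliary run with $\|x\|<R'$ satisfies

$$|\langle u_i,x\rangle|\le10^{-3},\qquad|\langle v_i,x\rangle|\le10^{-3} \tag{8}$$

for all $i$ exceeding the counter before that call.

**STATEMENT 6.** *For large $d$, $\mathbb P(\Omega)\ge0.99$. On $\Omega$ the two runs coincide, and at each call $F(x)=F_j(x)$, where $j$ is the new counter. On $\Omega$, accuracy $\varepsilon$ is attained only after the counter has reached $k$.*

While the counter is below $i$, the auxiliary run does not use $u_i$ or $v_i$. Chebyshev's inequality therefore gives $\mathbb P(\Omega^c)\le2kN\cdot10^6R'^2/d$.

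If $\|x\|\ge R'$, then $\phi_0(x)\ge401\|x\|+1$ exceeds every affine piece by at least 1. By locality all the oracles agree at $x$, and $F(x)>0$.

Otherwise (8) applies. Suppose that the new counter $j$ is below $k$. Then $F_j(x)>-j-\frac12$. This holds by definition if the counter did not move, and it follows from $F_j\ge U_j-\gamma/2$ and (8) if it did. All later pieces are at most $-j-1+10^{-3}$ at $x$. By locality, $F_k$ and $F_j$ have the same value and gradient at $x$, and so $\mathcal O_k$ and $\mathcal O_j$ select the same noise index.

Finally, if the counter before a call is below $k$, then either $F(x)>0$ or (8) gives $F(x)\ge U_k(x)-\gamma/2>-k-1$. In both cases $\Delta(x)>20M>\varepsilon$. This proves Statement 6.

Fix $1\le j<k$. *Stage $j$* of the auxiliary run starts with the call $y_0$ at which the counter reaches $j$. It continues with $y_1,y_2,\dots$ up to the call at which the counter leaves $j$. We drop the subscript $j$ from $F_j^0$, $F_j^{\varsigma,\beta}$, $\psi_j$ and $h_j^\varsigma$.

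If $y_0$ satisfies (8) for $i=j$, then

$$-\tfrac12<\psi(y_0)\le\tfrac12,\qquad h^\pm(y_0)<1. \tag{9}$$

Only the upper bound on $\psi(y_0)$ is not immediate from (8). If $\phi_{j-1}(y_0)\ge-j+\frac14$, locality gives $F^0(y_0)=F_{j-1}(y_0)\le-j+\frac12$. Otherwise both $\phi_{j-1}(y_0)$ and $U_j(y_0)$ are at most $-j+\frac14$.

At any point with $\psi>-\frac12$, identity (7) has two consequences.

- **(a)** If $h^\varsigma<\beta-2\gamma$, then $F^{\varsigma,\beta}$ and $F^0$ have the same value and gradient, by locality.
- **(b)** In the zone of $(\varsigma,\beta)$, we have $0\le F^{\varsigma,\beta}-F^0\le2\gamma$.

For a finite sequence $y_0,y_1,\dots$ and a pair $(\varsigma,\beta)$, let $r$ be the first index $i\ge1$ at which

$$\psi(y_i)\le-\tfrac12,\quad\text{or}\quad h^\varsigma(y_i)\ge\beta+2\gamma,\quad\text{or}\quad F^{\varsigma,\beta}(y_i)>F^{\varsigma,\beta}(y_{i-1}).$$

Call the pair *lucky* for the sequence if $r$ exists and the third condition fails at $r$.

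**STATEMENT 7.** *For every sequence satisfying (9), at most a fraction $0.55$ of the $2Q$ pairs are lucky.*

Consider first the lucky pairs with $h^\varsigma(y_r)<\beta+2\gamma$. For all of them $r$ is the same, namely the first index with $\psi(y_r)\le-\frac12$. There $F^0\ge U_j-\gamma/2$ gives $\langle u_j,y_r\rangle\ge0.495$. For a sign with $\varsigma\langle v_j,y_r\rangle\ge0$, it follows that $h^\varsigma(y_r)\ge198>\beta+2\gamma$ for every $\beta\in\mathcal G$. All the pairs under consideration therefore have the other sign, and there are at most $Q$ of them.

Next fix a sign, and suppose there are $q\ge1$ lucky offsets with $h^\varsigma(y_r)\ge\beta+2\gamma$. For such an offset, let $s$ be the first index with $h^\varsigma(y_s)\ge\beta-2\gamma$. Then $1\le s\le r$. By (a) and the absence of ascents,

$$F^0(y_{s-1})\ge F^{\varsigma,\beta}(y_r)\ge V_j^{\varsigma,\beta}(y_r)-\gamma/2 .$$

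By (7), this gives

$$\psi(y_{s-1})-\psi(y_r)\ge h^\varsigma(y_r)-\beta-\gamma/2. \tag{10}$$

Let $s^*$ be the index $s$ of the largest of these offsets. By (a), the absence of ascents for that offset, and $F^0\le F^{\varsigma,\beta}$, the numbers $\psi(y_0),\dots,\psi(y_{s^*})$ are nonincreasing. Their total decrease is at most $3/2$. The other $q-1$ offsets all have $r\le s^*$.

Group these $q-1$ offsets by their value of $r$. In a group of size $p$, the smallest offset satisfies $h^\varsigma(y_r)-\beta\ge(4p-2)\gamma$. By (10), $\psi$ decreases by at least $\frac32p\gamma$ over the steps $s,\dots,r$ of that offset. The interval of a later group starts no earlier than the last step of an earlier group, so each step belongs to at most two intervals. Consequently $\frac32\gamma(q-1)\le3$, and

$$q\le1+2/\gamma\le Q/20 .$$

Altogether at most $Q+2Q/20$ pairs are lucky. This proves Statement 7.

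Put

$$\kappa=\frac{804^2}{\sigma^2}+\frac{2\gamma^2}{\tau^2},\qquad T=\frac Q{5000}\max\{1,1/\kappa\},$$

with $\kappa=\infty$ if $\sigma\tau=0$. Call stage $j$ *easy* if it starts at a point satisfying (8) for $i=j$, ends at some $y_{r'}$ with $r'\le T$, and has $F_j(y_0)\ge\dots\ge F_j(y_{r'})$.

**STATEMENT 8.** *Each stage is easy with probability at most $0.56$.*

Condition on the parameters of the earlier stages, on $u_j,v_j$, and on the auxiliary run up to the choice of $y_0$. We may assume that $y_0$ exists and satisfies (8) for $i=j$. The pair $(\varsigma_j,\beta_j)$ is still uniform.

Let $\mathbb P_{\varsigma,\beta}$ be the law of the points $y_i$, $i\le T$, when the calls are answered using $F^{\varsigma,\beta}$ and the noise vectors $e_j^\pm$. Define $\mathbb P_0$ in the same way using $F^0$.

Before the index $r$ of the true pair, we have $-j-\frac12<F_j(y_i)\le-j+\frac12$. Hence both the counter and the noise index equal $j$, and the auxiliary run follows $\mathbb P_{\varsigma_j,\beta_j}$ up to the choice of $y_r$. If the stage is easy, the true pair is lucky for $(y_i)_{i\le T}$.

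Fix a pair, and let $n_{\varsigma,\beta}$ count the indices $1\le i\le T$ for which $y_i$ lies in its zone. The point $y_0$ lies in no zone. Whether the pair is lucky is determined before the answer at $y_r$ is received.

By (a), the earlier answers have the same law under $\mathbb P_0$ and $\mathbb P_{\varsigma,\beta}$ outside the zone. Inside the zone, the mean value shifts by at most $2\gamma$, by (b), and the mean gradient shifts by at most $804$ along $e_j^\varsigma$. The Kullback–Leibler divergence of such an answer is therefore at most $\kappa$.

Coupling until the first visit to the zone gives the first bound below. The chain rule and Pinsker's inequality give the second, which we use only when $\kappa<\infty$:

$$\mathbb P_{\varsigma,\beta}(\text{lucky})-\mathbb P_0(\text{lucky})\le\min\Big\{\mathbb E_0n_{\varsigma,\beta},\ \sqrt{\kappa\,\mathbb E_0n_{\varsigma,\beta}/2}\Big\}.$$

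The zones of each sign are disjoint, so the average of $n_{\varsigma,\beta}$ over all pairs is at most $T/Q$. By concavity, the average of the right side is at most

$$\min\{T/Q,\sqrt{\kappa T/(2Q)}\}\le0.01 .$$

By Statement 7, the average of $\mathbb P_0(\text{lucky})$ is at most $0.55$. This proves Statement 8.

Suppose now that $N\le MT$, that $\Omega$ occurs, and that the method succeeds. By Statement 6, all $20M$ stages are completed. Fewer than $M$ of them take more than $T$ steps, and fewer than $M$ contain an ascent. The remaining stages are easy, since $F_j=F$ before the last call of stage $j$, and $F_j$ decreases at that call by the definition of the counter. Thus at least $18M$ stages are easy. By Markov's inequality, the success probability is at most

$$0.01+\frac{0.56\cdot20M}{18M}<\frac23 .$$

Hence $N_m>MT$. In our units,

$$Q\ge\frac{cK}{M^2},\qquad\sigma^2=\frac{10^{-10}B}M,\qquad\frac{\tau^2}{\gamma^2}\ge\frac{cK^2W}{M^2}.$$

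It follows that

$$N_m\ge c\,\frac KM\left(1+\min\left\{\frac BM,\frac{K^2W}{M^2}\right\}\right).$$

Together with Statement 5, this proves the theorem when $\gamma\le1/100$.

If $\gamma>1/100$, then $M\ge c\sqrt K$ and $\mathcal N=O(B+\sqrt K)$. Carry out the construction with $M$ replaced by the largest integer $M_0$ for which $\gamma\le1/100$. If $M_0\ge1$, Statement 6 shows that at least $20M_0\ge c\sqrt K$ calls are necessary whatever the number of ascents, because the counter advances at most once per call. If $M_0=0$, then $K$ is bounded by an absolute constant, and $N_m\ge1$ suffices. Statement 5 again completes the proof. ∎

The construction also shows why smoothness was assumed. In the original units its objectives are $O(\varepsilon\sqrt M/R)$-Lipschitz, however large $L$ is. Letting $L$ grow shows that, for convex $G$-Lipschitz objectives, no dimension-free number of calls suffices when $m+1\le cG^2R^2/\varepsilon^2$. In the nonsmooth setting of [1], uphill trial points are in this sense unavoidable.

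We have not determined whether the factor $\ln K$ in (1) is necessary. Theorem 3 does not cover a fixed small dimension, or oracles that let one sample $\omega$ be reused at several points.
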